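# The Price of a Majority: Meritocratic Selection with a Fixed Number of Seats

Claude

*Autonomous unpublished manuscript*

**Abstract**

A committee must select exactly $k$ candidates from several populations whose scores cannot be compared. It may never pass over a candidate for a weaker one from the same population, and it wants candidates at the same true percentile to have the same chance in every population. We determine how nearly these requirements can be met in the model of Kearns, Roth and Wu (2017). The answer depends on whether one population supplies a majority of the applicants. If none does, the gap between selection probabilities can be made exponentially small in $k$, with regret of optimal order. If one does, exact fairness is impossible. For three or more populations with shares $\lambda_1>1/2>\lambda_2\ge\dots\ge\lambda_d$, the least gap is $\Theta(k^{-\alpha/2})$, where $\lambda_1^\alpha=\lambda_2^\alpha+\dots+\lambda_d^\alpha$. For two unequal populations it is $(1+o(1))\ln(\lambda_1/\lambda_2)/\ln k$. In both majority cases we also find the trade-off between fairness and regret, for ex-ante and for ex-interim fairness. The optimal algorithms draw quotas from heavy-tailed distributions, and the lower bounds cover algorithms that use raw scores.

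## 1 Introduction

A conservatory has $k$ places, and four pianists apply for every violinist. Each jury can rank its own applicants, but a piano score says nothing about a violin score. Following Kearns, Roth and Wu (2017), take an applicant's merit to be her true percentile among players of her instrument. The school wants three things.

1. **Capacity.** Exactly $k$ applicants are admitted.
2. **Order.** Nobody is rejected in favor of a weaker applicant from the same pool.
3. **Fairness across pools.** A stronger applicant is at least as likely to be admitted as a weaker one from another pool.

The obvious policy divides the places in proportion to the pool sizes. It fails the third requirement, because rank is a noisier measure of merit in the smaller pool. However large the pools grow, there is a level of merit at which a pianist is admitted about 91% of the time and a violinist about 75% of the time. Can a different policy remove this difference?

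Kearns, Roth and Wu (henceforth KRW) meet all three requirements when the pools have equal sizes. For unequal sizes, each of their two approximately fair algorithms gives something up. FairTop perturbs individual scores and so violates order. AboveThre perturbs a threshold for each pool and may miss the capacity by $\tilde O(\sqrt k)$. Yet a budget usually fixes the capacity, and a violation of order is visible to the applicant who suffers it. We therefore hold the first two requirements fixed and ask how much of the third can be had.

### 1.1 Our Results

Call the largest advantage in selection probability that a weaker candidate has over a stronger one the *gap*. As in KRW, the probability may include the draw of the other applicants (*ex-ante*) or only the algorithm's coins (*ex-interim*). Let $\lambda_1\ge\dots\ge\lambda_d$ be the shares of the pools among the $n$ applicants. When $d=2$, put $\rho=\lambda_1/\lambda_2$. When $d\ge3$ and $\lambda_1>1/2$, define $\alpha\in(0,1)$ by
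$$\lambda_1^\alpha=\lambda_2^\alpha+\dots+\lambda_d^\alpha .$$
We find the least gap for every fixed vector of unequal shares (Table 1).

| | Least ex-ante gap | $n\,\times$ least regret at ex-ante gap $\eta$ | Least ex-interim gap |
|---|---|---|---|
| $\lambda_1<1/2$ | $e^{-\Theta(k)}$ † | $\Theta(1)$ | $\Theta(k^{-1/2})$ † |
| $\lambda_1=1/2$ | $\Theta(1/k)$ | not determined | $\Theta(k^{-1/2})$ † |
| $\lambda_1>1/2$, $d\ge3$ | $\Theta(k^{-\alpha/2})$ | $\Theta(\eta^{1-2/\alpha})$ | $\Theta(k^{-\alpha/(2+2\alpha)})$ |
| $\lambda_1>1/2$, $d=2$ | $(1+o(1))\frac{\ln\rho}{\ln k}$ | $\rho^{(1+o(1))/\eta}$ | $(1+o(1))\frac{\ln\rho}{\ln k}$ |

*Table 1: What is achievable subject to capacity and order, for $k\le n/3$ (Theorems 3.1, 4.1, 5.2 and 6.1). † The lower bound assumes that $k/n$ is below a constant depending on the shares.*

Thus applicant shares of 40/30/30 allow an exponentially small ex-ante gap, shares of 60/20/20 allow only about $k^{-0.32}$, and shares of 60/40 allow only about $0.41/\ln k$. Splitting a minority in two helps, although each half is ranked less accurately. With two unequal pools, regret must grow exponentially in $1/\eta$. KRW's algorithms show that polynomial growth suffices once capacity or order is dropped.

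The reason for the threshold is as follows. To treat the pools alike, an algorithm must add noise to the cutoff of the large pool, whose ranks are the most accurate. But the quotas sum to $k$, so a fluctuation in the quota of a majority causes a larger relative fluctuation elsewhere, where there was already too much noise. We show that no quota distribution whose mean deviation stays at the scale of the sampling noise can escape this. Heavy tails offer a partial escape, because two or more minorities can take turns absorbing the large deviations. The gap is then the part of the tail that does not fit into $k$ seats.

### 1.2 Related Work

The closest work is KRW, whose model and regret benchmark we use. Their definitions descend from Dwork et al. (2012) and Joseph et al. (2016), and Grazzi et al. (2022) carry within-group rank over to contextual bandits. KRW's lower bound concerns exact ex-interim fairness and uses equal pools. We know of no earlier lower bound for ex-ante fairness in this model. Emelianov et al. (2020) study selection when estimates of quality have group-dependent variance. Gorantla et al. (2023) combine individual fairness with ex-post group constraints in rankings. Our impossibility theorem is in the tradition of Kleinberg et al. (2017) and Chouldechova (2017), but it needs no difference in base rates. Merit has the same distribution in every pool, and unequal numbers alone cause the conflict.

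Technically, we construct random variables with given marginals and a constant sum. This problem is known as joint mixability (Wang and Wang, 2016). The polygon criterion for Gaussian marginals is due to Wang et al. (2013), and projecting a ball to obtain such a coupling goes back to Gross and Wagner (1950). Infinite means are known to reverse the usual effect of averaging; see Chen and Wang (2024), and Shneer (2026) for a risk-sharing rule in which one agent absorbs the whole loss. The equation for $\alpha$ is the characteristic equation of a smoothing transform (Durrett and Liggett, 1983). Our use of Ramsey's theorem to discard raw scores follows Moran et al. (1985) and Correa et al. (2019).

## 2 Model and Preliminaries

Pool $j\in[d]$ has $m_j$ candidates, whose scores are drawn independently from an unknown continuous distribution $\mathcal F_j$. Write $n=\sum_j m_j$, $\lambda_j=m_j/n$ and $p=k/n$. A candidate $a$ in pool $j$ with score $x$ has CCDF value $u_a=1-\mathcal F_j(x)$. These values are independent and uniform on $[0,1]$, and $a$ is *better* than $b$ if $u_a<u_b$. Let $\pi_a$ be the probability that an algorithm selects $a$, given the scores $X$. The *regret* of the algorithm is
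$$\sup_{\mathcal F}\ \mathbb E\Big[\frac1k\sum_a\pi_au_a\Big]-\frac k{2n}.$$

A *quota vector* is an integer vector $K$ with $0\le K_j\le m_j$ and $\sum_jK_j=k$. A *prefix algorithm* draws a quota vector from a distribution $\mu(X)$ and selects the best $K_j$ candidates of each pool $j$. These are exactly the algorithms that respect capacity and order.

Except in Theorem 5.1, the shares are fixed and not all equal, $k\le n/3$, and $k$ is sufficiently large. The positive constants $c,C$, and those hidden in asymptotic notation, depend only on the shares and on the parameter $\delta$ below. We write $r_j=\lambda_j/\lambda_1$ and $\sigma_j^2=1/\lambda_j$. The Kolmogorov distance $d_K$ is the supremum distance between two distribution functions.

### 2.1 Fairness Formulation

**Definition 2.1 (Ex-Ante Gap).** An algorithm has *ex-ante gap* at most $\eta$ if, for every $\mathcal F$, all candidates $a,b$, and almost all $u<v$,
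$$\mathbb E[\pi_b-\pi_a\mid u_a=u,\ u_b=v]\le\eta .$$

**Definition 2.2 (Ex-Interim Gap).** Fix $\delta\in(0,1/10]$. An algorithm has *ex-interim gap* at most $\eta$ if, for every $\mathcal F$, with probability at least $1-\delta$ over $X$, we have $\pi_b\le\pi_a+\eta$ whenever $a$ is better than $b$.

A gap of zero gives the exact notions of KRW. Their multiplicative $(\varepsilon,\delta)$-approximate fairness implies an ex-interim gap of at most $\varepsilon$, so our ex-interim lower bounds apply to it. Our upper bounds are additive. Until Section 6, "gap" means ex-ante gap.

### 2.2 Oblivious Algorithms

A *lottery* is a prefix algorithm for which $\mu(X)$ does not depend on $X$. Because fairness is required for every $\mathcal F$, it suffices to study lotteries. Both lemmas in this section are proved in Appendix A.

**Lemma 2.3.** *If a prefix algorithm has ex-ante gap at most $\eta$ and regret $R$, then some lottery has ex-ante gap at most $\eta$ and regret at most $R$. The same holds for the ex-interim gap, with $3\delta$ and $3R$ in the conclusion in place of $\delta$ and $R$.*

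Fix a lottery and put $\kappa_j=K_j/m_j$. Given $K$, let the *cutoff* $T_j\sim\mathrm{Beta}(K_j,m_j-K_j)$ be the $K_j$-th smallest of $m_j-1$ uniform variables, with $T_j=0$ if $K_j=0$ and $T_j=1$ if $K_j=m_j$. A candidate of value $u$ in pool $j$ is selected with probability
$$q_j(u)=\Pr[\mathrm{Bin}(m_j-1,u)<K_j]=\Pr[T_j>u].$$
The first two moments of the beta distribution give $\mathbb E[T_j\mid K]=\kappa_j$ and
$$\mathbb E(T_j-p)^2=\mathbb E(\kappa_j-p)^2+\tau_j/m_j,\qquad \tau_j:=\mathbb E[T_j(1-T_j)].\tag{1}$$

We measure deviations in units of $w=\sqrt{p(1-p)/n}$. The *position* of an integer $x$ in pool $j$ is $(x/m_j-p)/w$, so consecutive positions are $\Theta(k^{-1/2})$ apart. Let $Y_j$ be the position of $K_j$ and let $V_j=(T_j-p)/w$. Then
$$\sum_j\lambda_jY_j=0\qquad\text{and}\qquad|Y_j|\le C\sqrt k.\tag{2}$$
Conversely, since $w\sqrt k\le p$, any integer vector with sum $k$ and positions in $[-\sqrt k,\sqrt k]$ is a quota vector.

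**Lemma 2.4.** *Every lottery has the following properties.*

- *(a) Its gap is $\max_{j,j'}d_K(V_j,V_{j'})$.*
- *(b) $\mathbb E[V_j\mid K]=Y_j$ and $\mathrm{Var}(V_j\mid K)\le C$.*
- *(c) Its regret is $\frac{1-p}{2n}\sum_j\lambda_j\mathbb EV_j^2$, and $c\le\mathbb EV_j^2\le Ck$.*
- *(d) Given $K$, we have $d_K(V_j,\mathcal N(Y_j,\sigma_j^2))\le C(1+|Y_j|)/\sqrt k$.*

In particular, every prefix algorithm has regret $\Omega(1/n)$, whether or not it is fair.

We turn real positions into quotas by systematic rounding (Grimmett, 2004). Suppose $\sum_j\lambda_jy_j=0$ and $|y_j|\le\sqrt k/2$. The procedure $\mathrm{Round}(y)$ sets $x_j=m_j(p+wy_j)$, draws $\xi$ uniformly from $[0,1)$, and returns
$$K_j=\lfloor x_1+\dots+x_j+\xi\rfloor-\lfloor x_1+\dots+x_{j-1}+\xi\rfloor .$$
Each $K_j$ is distributed as $\lfloor x_j+\xi\rfloor$, and $|Y_j-y_j|\le C/\sqrt k$.

## 3 Algorithms for a Dominant Population

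**Theorem 3.1.**

- *(a) If $\lambda_1>1/2$, $d\ge3$ and $Ck^{-\alpha/2}\le\eta\le1$, some lottery has gap at most $\eta$ and regret $O(\eta^{1-2/\alpha}/n)$.*
- *(b) If $d=2$, $\eta\le c$ and $\rho^{1/\eta}\le c\eta^2k$, some lottery has gap at most $\eta$ and regret $O(\rho^{1/\eta}/(\eta^2n))$. In particular, a gap of $(1+o(1))\ln\rho/\ln k$ is achievable.*
- *(c) If $\lambda_1=1/2$, some lottery has gap $O(1/k)$.*

We prove (a) in two steps. First we reduce the problem to finding identically distributed scales that, after weighting, form the sides of a polygon. Then we construct such scales.

### 3.1 The Polygon Subroutine

Recall that planar vectors of lengths $\ell_1,\dots,\ell_d$ can be chosen to sum to zero exactly when $2\max_j\ell_j\le\sum_j\ell_j$. Call a random vector $S$ *admissible* if its coordinates are identically distributed and at least $\sigma_d$, and the lengths $\ell_j=\lambda_j(S_j^2-\sigma_j^2)^{1/2}$ always satisfy this inequality.

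> **Algorithm 1** Polygon$(S,L)$
>
> **Input:** an admissible $S$ and a cap $1\le L\le\sqrt k/2$
>
> 1. Draw $S$ and choose $v_1,\dots,v_d\in\mathbb R^2$ with $|v_j|=\ell_j$ and $\sum_jv_j=0$.
> 2. Draw $Z\sim\mathcal N(0,I_2)$ and set $y_j=\langle v_j,Z\rangle/\lambda_j$.
> 3. **Output** $\mathrm{Round}(y)$ if $\max_j|y_j|\le L$, and $\mathrm{Round}(0)$ otherwise.

**Lemma 3.2.** *Polygon has gap at most $C\,\mathbb E\min(1,S_1/L)$ and regret at most $C\,\mathbb E\min(S_1^2,L^2)/n$.*

*Proof.* Given $(S,Z)$, the law of $V_j$ is within Kolmogorov distance $C\min(1,(1+\max_i|y_i|)/L)$ of $\mathcal N(y_j,\sigma_j^2)$. This is trivial if the cap is exceeded, and follows from Lemma 2.4(d) otherwise. Given $S$, we have $y_j\sim\mathcal N(0,S_j^2-\sigma_j^2)$, so averaging $\mathcal N(y_j,\sigma_j^2)$ over $Z$ gives $\mathcal N(0,S_j^2)$. Averaging over $S$ then gives a law that does not depend on $j$. Since $\mathbb E[y_i^2\mid S]\le S_i^2$ and $S_i\ge1$, both bounds follow from Jensen's inequality and Lemma 2.4. □

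### 3.2 Pareto Scales

Let $\lambda_1>1/2$ and $d\ge3$, so that $\sum_{j\ge2}r_j^\alpha=1$. A Pareto variable $P$ has $\Pr[P>t]=t^{-\alpha}$ for $t\ge1$.

> **Algorithm 2** TakeTurns$(s)$
>
> **Input:** a scale $s\ge3/\lambda_d$
>
> 1. Draw a Pareto variable $P_1$ and, independently, an index $J\ge2$ with $\Pr[J=j]=r_j^\alpha$.
> 2. Set $P_J=P_1/r_J$.
> 3. For each $j\notin\{1,J\}$, draw $P_j$ from the Pareto law conditioned on $P_j<1/r_j$.
> 4. **Output** $S=(sP_1,\dots,sP_d)$.

**Lemma 3.3.** *The output of TakeTurns is admissible.*

*Proof.* A Pareto variable exceeds $1/r_j$ with probability $r_j^\alpha$, and on that event it is distributed as $P_1/r_j$. Hence every $P_j$ is Pareto. Also $S_j\ge s\ge\sigma_d$, and $\lambda_jS_j-1\le\ell_j\le\lambda_jS_j$ because $\lambda_j\sigma_j\le1$. Every $\lambda_jS_j$ is at most $\lambda_1S_1$, with equality for $j=1$ and $j=J$. Any third index has $\lambda_jS_j\ge3$. Therefore $\sum_j\ell_j\ge2\lambda_1S_1\ge2\max_j\ell_j$. □

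*Proof of Theorem 3.1(a).* Integrating the bound $\Pr[S_1>t]\le(s/t)^\alpha$ in Lemma 3.2 gives
$$\text{gap}\le C(s/L)^\alpha,\qquad\text{regret}\le Cs^\alpha L^{2-\alpha}/n.\tag{3}$$
Take $s=3/\lambda_d$, and let $L$ be a large constant times $\eta^{-1/\alpha}$. □

### 3.3 The Remaining Cases

A single minority has nobody to take turns with. We instead spread the discrepancy evenly over many scales.

*Proof of Theorem 3.1(b).* For $s,N\ge1$, let $y_1=\pm s\rho^{N\zeta}$, with a uniform sign and $\zeta$ uniform on $[0,1]$. Set $y_2=-\rho y_1$ and output $\mathrm{Round}(y)$. Then $d_K(y_1,y_2)=1/(2N)$, and each $y_j$ has a density $f_j\le C/(Ns)$. Since $\mathbb E[(V_j-y_j)^2\mid y]\le C$, Chebyshev's inequality gives
$$\big|\Pr[V_j\le t]-\Pr[y_j\le t]\big|\le\int f_j(y)\min\Big(1,\frac C{(y-t)^2}\Big)dy\le\frac{C}{Ns}.$$
So the gap is at most $(1+C_1/s)/(2N)$ for a constant $C_1$. This equals $\eta$ when $s=1/\eta$ and $N=(1+C_1\eta)/(2\eta)$. With these values $|y_j|\le s\rho^{N+1}\le C\rho^{1/(2\eta)}/\eta$, which is at most $\sqrt k/2$ by hypothesis. Lemma 2.4 bounds the regret. □

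*Proof of Theorem 3.1(c).* Let $W$ have a fixed smooth symmetric density supported on $[-1/2,1/2]$, and let $G(t)=\Pr[W\ge t]$. Systematically round $x_1=m_1p(1-W)$ and $x_j=m_jp(1+W)$ for $j\ge2$. These sum to $k$. With $B\sim\mathrm{Bin}(m_j-1,u)$,
$$q_j(u)=\mathbb E\,G\Big(\frac{B+1-\xi}{m_jp}-1\Big).$$
For $u\le2p$, the argument of $G$ has mean $u/p-1+O(1/k)$ and variance $O(1/k)$. Taylor's theorem gives $q_j(u)=G(u/p-1)+O(1/k)$ for every $j$. For $u>2p$ we have $q_j(u)\le q_j(2p)=O(1/k)$. □

## 4 Exponentially Small Gap without a Majority

**Theorem 4.1.** *If $\lambda_1<1/2$, some lottery has gap at most $e^{-ck}$ and regret $O(1/n)$.*

The normal approximation is too coarse for this theorem, so we proceed differently, in three steps.

1. We show that all marginals close to one fixed shape can be coupled to sum to exactly $k$.
2. We use a Pólya urn to produce marginals of nearly that shape whose cutoffs have exactly the same law.
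3. We mix over geometrically growing scales, so that each scale absorbs the tails of the previous one.

The two lemmas are proved in Appendix B.

### 4.1 A Coupling Lemma

Let $\varphi(z)=c_d(1-z^2)_+^{(d-2)/2}$ be the density of one coordinate of a uniform point in the unit ball of $\mathbb R^{d-1}$. For a signed measure $\nu$ on the integers associated with pool $j$, its *$L$-density* at $x$ is $Lm_jw\,\nu(x)$. Throughout, $y$ denotes the position of $x$.

**Lemma 4.2.** *If $\lambda_1<1/2$, there are constants $\gamma\in(0,1/6)$ and $\varepsilon_0\in(0,\varphi(1/2))$ such that the following holds for all $L\ge1$. For each $j$, let $\nu_j$ be a probability measure on $\mathbb Z$ with mean $pm_j$, supported on $|y|\le(1+\gamma)L$, whose $L$-density is everywhere within $\varepsilon_0$ of $\varphi(y/L)$. Then there are $K_j\sim\nu_j$ with $\sum_jK_j=k$ surely.*

### 4.2 Exactly Fair Marginals

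For $1\le L\le\sqrt k/2$, define a distribution $\mu_L$ on the quotas of pool $d$ by weights proportional to $\varphi(y/L)(1+ty/L)$, with $t$ chosen to make the mean $pm_d$. By convergence of Riemann sums, $t\to0$ as $k\to\infty$, and the $L$-density of $\mu_L$ is $\varphi(y/L)+o(1)$, uniformly in $y$ and $L$.

Start an urn with $m_d$ balls, of which $a\sim\mu_L$ are red. Repeatedly draw a ball and return it with another of the same color. Let $\mu_{L,j}$ be the law of the number of red balls when the urn holds $m_j$ balls.

The red fraction is a martingale, so $\mu_{L,j}$ has mean $pm_j$. Given $x$ red balls out of $m_j$, its limit has the classical law $\mathrm{Beta}(x,m_j-x)$. Hence, if $K_j\sim\mu_{L,j}$, the cutoff $T_j$ is distributed as that limit, *whatever $j$ is*.

**Lemma 4.3.**

- *(a) If $L\le L'\le\sqrt k/2$ and $|y|>(1+\gamma)L'$, then $\mu_{L,j}(x)\le Ck^{-1/2}e^{-cL'|y|}$.*
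- *(b) If $L\ge C$, the $L$-density of $\mu_{L,j}$ is everywhere within $\varepsilon_0/2$ of $\varphi(y/L)$.*

### 4.3 Wrapping Up

*Proof of Theorem 4.1.* Fix a large constant $L_0\ge2$. Put $L_i=2^iL_0$ for $0\le i\le h$, where $h$ is maximal subject to $L_h\le\sqrt k/2$. Take weights $a_i\propto8^{-i}$ that sum to one, so that $a_i\ge cL_i^{-3}$.

Fix $j$. Let $R_i$ be the restriction of $\sum_{l\le i}a_l\mu_{L_l,j}$ to $|y|>(1+\gamma)L_i$. By Lemma 4.3(a), its mass and its first moment in $y$ are $O(e^{-cL_i^2})$. Obtain $R_i'$ from $R_i$ by subtracting the signed measure on $|y|\le1$ that has the same mass and first moment and whose weights are affine in $y$. Then $R_i'$ has zero mass, zero first moment, weights $O(k^{-1/2}e^{-cL_i^2})$, and total variation $O(e^{-cL_i^2})$. With $R'_{-1}=0$, set
$$\nu_{i,j}=\mu_{L_i,j}+(R'_{i-1}-R'_i)/a_i .$$

We check the hypotheses of Lemma 4.2 at scale $L_i$. The measure $\nu_{i,j}$ has mass one and mean $pm_j$, and it vanishes on $|y|>(1+\gamma)L_i$ by the definition of $R_i$. The second term has $L_i$-density $O(L_i^4e^{-cL_i^2})$, which is below $\varepsilon_0/2$ if $L_0$ is large. So the $L_i$-density of $\nu_{i,j}$ is within $\varepsilon_0$ of $\varphi(y/L_i)$, and in particular it is positive on $|y|\le1$. On $1<|y|\le(1+\gamma)L_i$ we have $\nu_{i,j}=\mu_{L_i,j}+R_{i-1}/a_i\ge0$.

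Lemma 4.2 now gives a lottery with marginals $\nu_{i,1},\dots,\nu_{i,d}$, since all positions are at most $\sqrt k$ in absolute value. Run this lottery with probability $a_i$. The corrections telescope, so $K_j$ has law
$$\sum_ia_i\mu_{L_i,j}-R'_h .$$
The first term yields the same cutoff law for every $j$, and $R_h'$ has total variation $O(e^{-ck})$. This bounds the gap. Finally, $\mathbb EY_j^2\le C\sum_i8^{-i}4^i=O(1)$, which bounds the regret. □

## 5 Lower Bounds

We begin with an impossibility theorem that needs no asymptotics.

**Theorem 5.1.** *If $m_1>n/2$, $d\ge2$ and $0<k<n$, then no prefix algorithm is exactly ex-ante fair.*

*Proof.* Lemma 2.3 and Lemma 2.4(a) hold for all $n$ and $k$, so such an algorithm would give a lottery whose cutoffs are identically distributed. Write $\tau$ for the common value of the $\tau_j$. By (1), $\|\kappa_j-p\|_2\le\|\kappa_1-p\|_2$ for all $j$. Since $\sum_j\lambda_j(\kappa_j-p)=0$,
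$$\lambda_1\|\kappa_1-p\|_2\le(1-\lambda_1)\|\kappa_1-p\|_2 .$$
Hence $\kappa_j=p$ almost surely for all $j$. But then $\tau>0$, and (1) forces $m_1=m_2$. □

**Theorem 5.2.** *Let a prefix algorithm have gap at most $\eta>0$.*

- *(a) If $\lambda_1>1/2$ and $d\ge3$, then $\eta\ge ck^{-\alpha/2}$. If also $\eta\le c$, the regret is at least $c\eta^{1-2/\alpha}/n$.*
- *(b) If $d=2$, then $\eta\ge(1-o(1))\ln\rho/\ln k$. As $k\to\infty$ and $\eta\to0$, the regret is at least $\rho^{(1-o(1))/\eta}/n$.*
- *(c) If $\lambda_1=1/2$, then $\eta\ge c/k$.*
- *(d) For any shares that are not all equal, if $k\le cn$ then $\eta\ge e^{-Ck}$.*

By Lemma 2.3 we may assume that the algorithm is a lottery. Parts (c) and (d) are proved in Appendix C. For (a) and (b), put $M=\mathbb EV_1^2$, so that $c\le M\le Ck$ and the regret is at least $cM/n$. We follow the truncated moments
$$g_j(t)=\mathbb E\min(|Y_j|,t),\qquad g=g_1 .$$
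The tails $\Pr[|V_j|>s]$ of different pools agree to within $2\eta$, and $\mathbb E|V_j-Y_j|\le C$. Integrating over $s\in[0,t]$ gives a constant $C_0$ with
$$|g_j(t)-g(t)|\le2\eta t+C_0\qquad\text{for all }t>0.\tag{4}$$

The next lemma carries information from large scales down to small ones.

**Lemma 5.3.** *Suppose that $\lambda_1>1/2$ and a lottery satisfies (4).*

- *(a) If $d=2$, then $g(t)/t\le\eta\log_\rho(1+M)+2\eta+C/t$ for all $t>0$.*
- *(b) If $d\ge3$ and $L>0$ satisfies $\mathbb E(|Y_1|-L)_+\le\eta L$, then $g(t)\le C+C\eta L^\alpha t^{1-\alpha}$ for all $t>0$. Both $L=C\sqrt k$ and $L=\sqrt{M/\eta}$ qualify.*

*Proof.* (a) Since $Y_2=-\rho Y_1$, we have $g_2(\rho t)=\rho g(t)$. So (4) gives
$$\frac{g(t)}t\le\frac{g(\rho t)}{\rho t}+2\eta+\frac{C_0}{\rho t}.$$
Iterate this $N=\lceil\frac12\log_\rho(1+M)\rceil$ times and use $g\le\sqrt M\le\rho^N$.

(b) Sums run over $j\ge2$. Put $r=\sum r_j<1$ and $B=C_0/(1-r)$. By (2), $|Y_1|\le\sum r_j|Y_j|$. Subadditivity of $x\mapsto\min(x,t)$ and (4) give
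$$g(t)\le\sum r_j\,g(t/r_j)+2(d-1)\eta t+C_0.\tag{5}$$
At $t=L$, the left side is at least $g(\infty)-\eta L$ and the sum is at most $rg(\infty)$. Hence $g(\infty)\le B+C\eta L$, which proves the claim for $t\ge L$.

Now let $e(t)=g(t)+4\eta t-B$. Because $d\ge3$, (5) implies
$$\sum r_j\,e(t/r_j)\ge g(t)+2(d-1)\eta t-B\ge e(t).$$
Thus $\psi(t)=t^{\alpha-1}e(t)$ satisfies
$$\psi(t)\le\sum r_j^\alpha\,\psi(t/r_j)\le\max_{j\ge2}\psi(t/r_j).$$
Starting from any $t<L$, repeatedly move to a maximizing point $t/r_j$. After finitely many steps we reach some $t'\in[L,L/r_d]$, and $\psi(t)\le\psi(t')\le C\eta L^\alpha$. This proves the claim.

The two values of $L$ qualify by (2) and by $\mathbb E(|Y_1|-L)_+\le M/L$, respectively. □

It remains to see what sampling noise does at small scales.

**Lemma 5.4.** *Take a sequence of lotteries with $k\to\infty$ and gap tending to zero. If the law of each $Y_j$ converges vaguely to a subprobability measure $\nu_j$, then $\nu_1=\nu_j*\mathcal N(0,\sigma_j^2-\sigma_1^2)$.*

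*Proof.* Let $f$ be smooth with compact support, and let $f_j=f*\mathcal N(0,\sigma_j^2)$. The difference $\mathbb E[f(V_j)\mid K]-f_j(Y_j)$ tends to zero uniformly in $K$. For bounded $Y_j$ this is Lemma 2.4(d), and for large $|Y_j|$ both terms are $O(Y_j^{-2})$ by Chebyshev's inequality. Since $f_j$ vanishes at infinity, $\mathbb Ef(V_j)\to\int f_j\,d\nu_j$.

Also $|\mathbb Ef(V_j)-\mathbb Ef(V_1)|\le\eta\|f'\|_1\to0$. Therefore $\nu_j*\mathcal N(0,\sigma_j^2)=\nu_1*\mathcal N(0,\sigma_1^2)$, and taking Fourier transforms finishes the proof. □

*Proof of Theorem 5.2(a).* We claim that $\eta L^\alpha\ge c$ whenever $k$ is large, $\eta$ is small, and $L$ qualifies in Lemma 5.3(b). The two values of $L$ given there then yield the two assertions.

If the claim fails, there is a sequence with $k\to\infty$, $\eta\to0$ and $\eta L^\alpha\to0$. By Lemma 5.3(b) and (4), $\limsup g_j(t)\le C$ for every fixed $t$, with $C$ independent of $t$. So the vectors $Y$ are tight, and a subsequential limit $Y^*$ has $\mathbb E|Y_j^*|<\infty$ and $\sum_j\lambda_jY_j^*=0$.

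By Lemma 5.4, for each $j\ge2$ the variable $Y_1^*$ is distributed as $Y_j^*$ plus an independent, centered, nondegenerate Gaussian. Hence $\mathbb E|Y_1^*|>0$, and $\mathbb E|Y_j^*|\le\mathbb E|Y_1^*|$ by Jensen's inequality. It follows that $\lambda_1\mathbb E|Y_1^*|\le(1-\lambda_1)\mathbb E|Y_1^*|$, a contradiction. □

*Proof of Theorem 5.2(b).* Take any sequence with $k\to\infty$ and $\eta\to0$, and any subsequential vague limit $\nu_1$. Put $v=\sigma_2^2-\sigma_1^2>0$. Since $Y_2=-\rho Y_1$, Lemma 5.4 gives
$$|\hat\nu_1(t)|=|\hat\nu_1(\rho t)|\,e^{-vt^2/2}.$$
Thus $|\hat\nu_1(t)|\le|\hat\nu_1(\rho^it)|\le e^{-v\rho^{2i}t^2/2}$ for all $i\ge0$, and so $\nu_1=0$.

Therefore $|Y_1|\to\infty$ in probability, and $g(t)/t\to1$ for every fixed $t$. Letting $t$ be large in Lemma 5.3(a) gives $\liminf\eta\log_\rho(1+M)\ge1$. Both assertions follow, because $M\le Ck$ and the regret is at least $cM/n$. □

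## 6 Ex-Interim Fairness

A majority has the same kind of effect when candidates can see the whole applicant pool.

**Theorem 6.1.** *The following hold for the ex-interim gap of prefix algorithms.*

- *(a) If $\lambda_1>1/2$ and $d\ge3$, the least gap is $\Theta(k^{-\alpha/(2+2\alpha)})$. For $Ck^{-\alpha/(2+2\alpha)}\le\eta\le c$, the least regret at gap $\eta$ is $\Theta(\eta^{-1-2/\alpha}/n)$.*
- *(b) If $d=2$, the bounds of Theorems 3.1(b) and 5.2(b) hold unchanged.*
- *(c) If $\lambda_1\le1/2$, the least gap is $O(k^{-1/2})$, and it is $\Omega(k^{-1/2})$ when $k\le m_d/2$.*

Under a lottery, the candidate whose rank has position $y$ in pool $j$ is selected with probability $Q_j(y)=\Pr[Y_j\ge y]$. The next two lemmas, proved in Appendix D, say that ex-interim fairness asks these functions to be close to one another and to vary slowly.

**Lemma 6.2.** *Suppose that $|Y_j|\le\sqrt k$ for all $j$, and that every $Q_j$ is uniformly within $\beta$ of one nonincreasing $D$-Lipschitz function $Q$. Then the ex-interim gap is at most $2\beta+CD$.*

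**Lemma 6.3.** *Let a lottery have ex-interim gap at most $\eta$ with failure probability at most $0.3$. Then (4) holds. Moreover, $\Pr[Y_j\in I]\le C\eta|I|$ for every interval $I\subseteq\{y:p/2\le p+wy\le1/2\}$ of length $|I|\ge1$.*

*Proof of Theorem 6.1.* We first prove the upper bounds, each by Lemma 6.2.

For (a), run Polygon with TakeTurns$(s)$. Let $Q$ be the survival function of $S_1$ times an independent standard normal variable, which is $(1/s)$-Lipschitz. Replacing the variance $S_j^2$ by $S_j^2-\sigma_j^2$ and rounding each change it by $O(1/s)$, and the cap is exceeded with probability $O((s/L)^\alpha)$. So the gap is $O(1/s+(s/L)^\alpha)$. Take $s=C/\eta$ and $L=Cs\eta^{-1/\alpha}$, and use the regret bound in (3).

For (b), use the lottery from Theorem 3.1(b), with $Q$ the average of the survival functions of $y_1$ and $y_2$. Then $\beta=1/(4N)+O(1/(Ns))$ and $D=O(1/(Ns))$. The gap is again at most $(1+C/s)/(2N)$, and we choose $s$ and $N$ as before.

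For (c), choose planar vectors $v_j$ of lengths $\lambda_j$ that sum to zero. Round $y_j=\langle v_j,Z\rangle/\lambda_j$, with $Z$ uniform in the disc of radius $\sqrt k/2$. The $y_j$ have a common density of size $O(k^{-1/2})$.

For the lower bounds, pass to a lottery by Lemma 2.3. By Lemma 6.3, Lemma 5.3 applies, and
$$g(t)\ge t(1-C\eta t)\qquad\text{for }1\le t\le\sqrt k/2 .$$

In (a), we may increase $\eta$ to ensure $\eta\ge k^{-1/2}$, since this is far below the claimed bound. For small $\eta$, the choice $t=c/\eta$ gives $t/2\le C+C\eta L^\alpha t^{1-\alpha}$, and hence $L\ge c\eta^{-1-1/\alpha}$. Substitute $L=C\sqrt k$ and $L=\sqrt{M/\eta}$.

In (b), we have $g(t)/t\to1$ for fixed $t$ as $\eta\to0$, and we finish as in Theorem 5.2(b).

In (c), some $j$ has $\mathbb E\kappa_j\ge p$, while $\kappa_j\le p/\lambda_j\le1/2$ always. So $\kappa_j\in[p/2,p/\lambda_j]$ with probability at least $\lambda_j/2$. The corresponding interval of positions has length $O(\sqrt k)$, and Lemma 6.3 gives $\eta\ge c/\sqrt k$. □

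## A Missing Proofs for Section 2

*Proof of Lemma 2.3.* Let $\Delta$ be the simplex of distributions on quota vectors, and let $U=(U_{j,i})$ list the CCDF values in increasing order within each pool. The law of $U$ does not depend on $\mathcal F$. We first construct a sequence of distributions $\mathcal F$ along which $(\mu(X),U)$ converges in law to an *independent* pair $(\mu^*,U)$.

For a set $A$ of $n$ positive integers, define a random input $X_A$ as follows. Give the smallest $m_1$ elements to pool 1, the next $m_2$ to pool 2, and so on, in random order within each pool. Then replace each element $s$ by a uniform point of $[s,s+1)$. The law of $\mu(X_A)$ lies in the space of probability measures on $\Delta$, which is compact in the Wasserstein metric. Partition that space into finitely many cells of diameter at most $1/N$, and color $A$ by its cell.

By Ramsey's theorem there are $dN$ integers all of whose $n$-subsets have one color. Split them into $d$ consecutive blocks of size $N$, and let $\mathcal F_j$ be uniform on the unit intervals of block $j$. With probability at least $1-n^2/N$, the scores fall in distinct intervals, indexed by some set $A$. Given $A$, the input is distributed as $X_A$, the array $U$ is determined to within $1/N$, and the law of $\mu(X)$ is within $1/N$ of a law that does not depend on $A$. Letting $N\to\infty$ along a subsequence gives the independent pair.

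The loss is a continuous function of $(\mu,U)$, so the random lottery $\mu^*$ has expected regret at most $R$.

For the ex-ante claim, fix $j\ne j'$ and intervals $I,I'\subseteq(0,1)$ with $I$ to the left of $I'$. By Definition 2.1,
$$\sum_{i,i'}\big(\mu[K_{j'}\ge i']-\mu[K_j\ge i]-\eta\big)\,\mathbf 1[U_{j,i}\in I,\ U_{j',i'}\in I']$$
has nonpositive expectation under each $\mathcal F$. It is bounded, almost surely continuous under the limit law, and affine in $\mu$. So the lottery $\mathbb E\mu^*$ satisfies $\int_I\int_{I'}(q_{j'}(v)-q_j(u)-\eta)\,dv\,du\le0$. By continuity, $q_{j'}(v)\le q_j(u)+\eta$ whenever $u<v$. Pairs within one pool satisfy Definition 2.1 automatically. The regret of a lottery is affine in $\mu$, so that of $\mathbb E\mu^*$ is at most $R$.

For the ex-interim claim, the pairs $(\mu,U)$ that violate Definition 2.2 form an open set, so this set has limiting probability at most $\delta$. Regret is nonnegative by the formula in Lemma 2.4(c). Two applications of Markov's inequality give a realization of $\mu^*$ with failure probability at most $3\delta$ and regret at most $3R$. □

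*Proof of Lemma 2.4.* (a) For candidates in different pools, the expectation in Definition 2.1 is $q_{j'}(v)-q_j(u)$. The $q_j$ are continuous and nonincreasing on $(0,1)$, so the supremum is approached as $v\downarrow u$.

(b) We have $\mathrm{Var}(V_j\mid K)=\kappa_j(1-\kappa_j)/((m_j+1)w^2)$ and $\kappa_j\le p/\lambda_j$.

(c) Given $K$, the $K_j$ smallest values in pool $j$ have expected sum $K_j(K_j+1)/(2(m_j+1))=\frac{m_j}2\mathbb E[T_j^2\mid K]$. Since $\sum_j\lambda_j\mathbb ET_j=p$, the regret is $\frac1{2p}\sum_j\lambda_j\mathbb E(T_j-p)^2$, which is the stated formula. The upper bound on $\mathbb EV_j^2$ follows from (2) and (b). For the lower bound, either $|Y_j|\ge1$ or the conditional variance is at least $c$.

(d) Drop the subscript $j$. We may assume $|Y|\le\sqrt k/2$. For $t=\kappa+w\sigma z\in[p/4,2p]$, the Berry–Esseen theorem gives
$$\Pr[T\le t\mid K]=\Pr[\mathrm{Bin}(m-1,t)\ge K]=\Phi(\theta z)+O(k^{-1/2}),\qquad\theta^2=\frac{mp(1-p)}{(m-1)t(1-t)}.$$
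Here $c\le\theta\le C$ and $|\theta-1|\le C(1+|Y|+|z|)/\sqrt k$. Therefore
$$|\Phi(\theta z)-\Phi(z)|\le|z|\,|\theta-1|\,e^{-cz^2}\le C(1+|Y|)/\sqrt k .$$
At both ends of the range $|z|\ge c\sqrt k$, so monotonicity covers the remaining values of $t$. □

## B Missing Proofs for Section 4

*Proof of Lemma 4.2.* Note that $d\ge3$. Put $N=Lnw\ge c\sqrt k$ and use the coordinates $z_j=y_j/L=(x_j-pm_j)/(\lambda_jN)$. In these coordinates $\Lambda=\{x\in\mathbb Z^d:\sum_jx_j=k\}$ is a translated lattice of mesh $\Theta(1/N)$ in the hyperplane $H=\{z:\sum_j\lambda_jz_j=0\}$. "Density" means $L$-density. Choose $\gamma<1/6$ with
$$\frac{\lambda_1}{1-\lambda_1}(1+\gamma)<1-3\gamma .$$

*An ellipsoid.* Let $\Pi$ be the orthogonal projection onto $H$. Since $\lambda_1<1/2$, for small $t>0$ there are planar vectors $v_j$ of lengths $\lambda_j\sqrt{1-t\Pi_{jj}}$ that sum to zero. The matrix $\Sigma_{ij}=\langle v_i,v_j\rangle/(\lambda_i\lambda_j)+t\Pi_{ij}$ is positive semidefinite, with range $H$ and unit diagonal. Let $\mathcal E$ be the image of the unit ball of $H$ under $\Sigma^{1/2}$. Every coordinate of a uniform point of $\mathcal E$ has density $\varphi$.

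We build the coupling as a sum of four measures on $\Lambda$. Let $\omega>0$ be a small constant, chosen at the end. The constants in $O(\cdot)$ below do not depend on it.

*Step 1: the bulk.* For $\beta\in(0,\gamma/2)$, let $P^0$ put weight $1/|\Lambda\cap\mathcal E|=\Theta(N^{1-d})$ on each point of $\Lambda\cap(1-\beta)\mathcal E$. The number of these points in a slice $x_j=a$ is a fixed multiple of the slice's volume, up to an error $O(N^{d-3})$. So the $j$-th marginal of $P^0$ vanishes for $|z|>1-\beta$, and as $N\to\infty$ its density tends uniformly to
$$\varphi_\beta(z)=c_d((1-\beta)^2-z^2)_+^{(d-2)/2}.$$
The difference $\varphi-\varphi_\beta$ has a positive minimum on $|z|\le1-\beta$, and it tends to zero uniformly as $\beta\to0$. Choose $\beta$ small and then $\varepsilon_0$ small. For large $N$, the *residual* of pool $j$, meaning $\nu_j$ minus the $j$-th marginal built so far, is then nonnegative with density at most $\omega$.

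*Step 2: the edges.* For each $j$ and each integer $a$ whose coordinate $z$ satisfies $1-3\gamma<|z|\le1+\gamma$, choose a point of $\Lambda$ with $x_j=a$ and all other $z_i$ within $O(1/N)$ of $-z\lambda_j/(1-\lambda_j)$. Put on this point the residual mass that Step 1 left at $a$. Let $P^1\ge0$ be the sum of all these masses.

The other coordinates satisfy $|z_i|\le1-3\gamma$ by the choice of $\gamma$, and each value of $x_i$ is used $O(1)$ times. So the new residuals, now signed, are supported on $|z|\le1-3\gamma$ and have density $O(\omega)$.

*Step 3: two moments.* The residuals have a common total mass, and their first moments in $z$ form a vector in $H$. Both are $O(\omega)$. Let $P^2$ put weight $N^{1-d}A(z)$ on each point of $\Lambda\cap\frac12\mathcal E$, where $A$ is the affine function on $H$ that matches this mass and moment vector. The matrix of this linear system tends to a nonsingular Gram matrix, so $A=O(\omega)$ on $\mathcal E$. The new residuals $\chi_j$ obey the same support and density bounds as before, and each has zero mass and zero first moment.

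*Step 4: exact correction.* Fix $j$ and write $\nabla f(a)=f(a)-f(a-1)$. The function
$$G(a)=\sum_{l\le a}(a-l+1)\chi_j(l)$$
satisfies $\nabla^2G=\chi_j$. By Step 3 it vanishes outside $|z|\le1-3\gamma$, and $\nabla^sG=O(\omega N^{1-s})$ for $s=0,1,2$.

For $i\ne j$, define $D_if(x)=f(x)-f(x-e_j+e_i)$ on $\Lambda$. This operator acts as $\nabla$ on the $j$-th marginal, and $D_if$ has zero marginal in every coordinate other than $i$ and $j$.

Fix a smooth $b\ge0$ on $H$, supported in $(1-\gamma)\mathcal E$ and at least $1$ on $(1-2\gamma)\mathcal E$. View it as a function on $\Lambda$, with $j$-th marginal $b_j$. For $s\le2$, differences of $b$ of order $s$ are $O(N^{-s})$, so $\nabla^sb_j=O(N^{d-2-s})$. Also $b_j\ge cN^{d-2}$ on $|z|\le1-\frac52\gamma$. Pick distinct $i,i'\ne j$ and set
$$P^{3,j}=D_iD_{i'}\Big[\frac{G(x_j)}{b_j(x_j)}\,b(x)\Big],$$
where the bracket is zero when $G(x_j)=0$. The $j$-th marginal of $P^{3,j}$ is $\nabla^2G=\chi_j$. All its other marginals vanish, because $D_i$ and $D_{i'}$ commute. By the product rule its weights are $O(\omega N^{1-d})$, and for large $N$ it is supported in $(1-\beta)\mathcal E$.

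The measure $P^0+P^1+P^2+\sum_jP^{3,j}$ has marginals exactly $\nu_j$. Its signed terms are supported on $(1-\beta)\mathcal E$ and have weights $O(\omega N^{1-d})$, while $P^0$ has weight at least $cN^{1-d}$ there. For small $\omega$ it is therefore nonnegative. □

*Proof of Lemma 4.3.* Write $m=m_d$. The urn moves from $a$ red balls out of $m$ to $x$ out of $m_j$ with probability
$$\binom{x-1}{a-1}\binom{m_j-x-1}{m-a-1}\Big/\binom{m_j-1}{m-1}.$$
So $\mu_{L,j}$ is supported on $1\le x\le m_j-1$, where
$$\mu_{L,j}(x)=\frac{m-1}{m_j-1}\,\mathbb E\,\mu_L(1+W_x).\tag{6}$$
Here $W_x$ counts the marked items in $m-2$ draws without replacement from $m_j-2$ items, of which $x-1$ are marked. Its mean is $xm/m_j+O(1)$. Hence the position of $1+W_x$ in pool $d$ has mean $y+O(k^{-1/2})$.

(a) The weights of $\mu_L$ are $O(k^{-1/2})$. For $1+W_x$ to lie in the support of $\mu_L$, it must deviate from its mean by at least $t=c|y|\sqrt k$. That mean is $O(k+|y|\sqrt k)$. The Chernoff bound $\Pr[|W_x-\mathbb EW_x|\ge t]\le2e^{-t^2/(2\mathbb EW_x+t)}$ holds for sampling without replacement (Hoeffding, 1963). It bounds the probability of this deviation by $2e^{-c\min(y^2,|y|\sqrt k)}\le2e^{-cL'|y|}$.

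(b) For $|y|>(1+\gamma)L$, part (a) bounds the $L$-density by $CLe^{-cL^2}$. For the other values of $y$ we have $\mathrm{Var}\,W_x=O(k)$. By (6), the $L$-density is $\mathbb E\varphi((y+\zeta)/L)+o(1)$ for a variable $\zeta$ with $\mathbb E\zeta^2=O(1)$. The claim follows because $\varphi$ is bounded and uniformly continuous. □

## C Missing Proofs for Section 5

*Proof of Theorem 5.2(c).* The shares are not all equal, so $d\ge3$. For $u\ge Cp$, a Chernoff bound gives $q_j(u)\le\Pr[\mathrm{Bin}(m_j-1,u)<k]\le e^{-cnu}$. With $\eta'=\eta+e^{-ck}$, integrating $q_j-q_1$ yields
$$|\mathbb ET_j^s-\mathbb ET_1^s|\le Cp^s\eta'\qquad(s=1,2).$$
Since $\sum_{j\ge2}r_j=1$, convexity and (2) give $\mathbb E(\kappa_1-p)^2\le\sum_{j\ge2}r_j\mathbb E(\kappa_j-p)^2$. Substituting (1) and using $r_j/m_j=1/m_1$, we obtain
$$\frac1{m_1}\Big(\sum_{j\ge2}\tau_j-\tau_1\Big)\le Cp^2\eta'.$$
Also $|\tau_j-\tau_1|\le Cp\eta'$, so $(d-2)\tau_1\le Cpk\eta'$.

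On the other hand, $\kappa_1\le2p\le2/3$ and $\sum_j\lambda_j\mathbb ET_j=p$. Hence
$$\tau_1=\frac{m_1}{m_1+1}\mathbb E[\kappa_1(1-\kappa_1)]\ge\frac{\mathbb ET_1}6\ge\frac{p(1-C\eta')}6 .$$
Together these give $\eta'\ge c/k$, and the claim follows for large $k$. □

*Proof of Theorem 5.2(d).* We may assume $\eta\le1/(2d)$. Some pool has $\Pr[T_j>0]=\Pr[K_j\ge1]\ge1/d$, so $\Pr[K_d\ge1]\ge1/(2d)$. Choose $z\in(0,1)$ with $(1-z)^2\lambda_1>\lambda_d$. For $u=Ap\le z$,
$$q_d(u)\ge\frac{(1-u)^{m_d}}{2d}\ge\frac{e^{-\lambda_dAk/(1-z)}}{2d},\qquad q_1(u)\le z^{-k}\,\mathbb Ez^{\mathrm{Bin}(m_1-1,u)}\le z^{-k}e^{1-(1-z)\lambda_1Ak}.$$
For a large constant $A$, the second bound is at most half the first. So $\eta\ge q_d(u)/2\ge e^{-Ck}$ whenever $p\le z/A$. □

## D Missing Proofs for Section 6

Call $(U_{j,i}-p)/w$ the *true position* of the candidate of rank $i$ in pool $j$. Since $U_{j,i}\sim\mathrm{Beta}(i,m_j+1-i)$, for $i=O(k)$ the true position differs from the position of $i$ by $O(1)$ in $L^2$.

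*Proof of Lemma 6.2.* Write $U_{j,i}=\Gamma_i/\Gamma_{m_j+1}$, where the $\Gamma_i$ are partial sums of independent unit exponentials. By Kolmogorov's maximal inequality, with probability at least $1-\delta$, every pool has $\max_{i\le3pm_j}|\Gamma_i-i|\le C\sqrt k$ and $|\Gamma_{m_j+1}-m_j|\le C\sqrt n$. On this event, the true position of every rank $i\le3pm_j$ is within a constant $C_1$ of its position.

Let $a$ be better than $b$, and suppose $\pi_b>0$. Then $b$ has position $y_b\le\sqrt k$, so the true position of $a$ is at most $\sqrt k+C_1$. Ranks beyond $3pm_j$ have true position at least $2\sqrt k-C_1-1$, so $a$ is not among them. Hence $y_a\le y_b+2C_1$, and
$$\pi_b\le Q(y_b)+\beta\le Q(y_a)+2C_1D+\beta\le\pi_a+2C_1D+2\beta .\qquad\square$$

*Proof of Lemma 6.3.* Identify candidates by pool and rank, so that their selection probabilities are constants. If $a$ is better than $b$ with probability greater than $0.3$, then necessarily $\pi_b\le\pi_a+\eta$.

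We first show that, for a large constant $C_1$ and all $j,j',y$,
$$Q_{j'}(y+C_1)\le Q_j(y)+\eta .$$
This is trivial if the left side is $0$ or if $Q_j(y)=1$. Otherwise, let $a$ be the first rank in pool $j$ with position at least $y$, and let $b$ be the first rank in pool $j'$ with position at least $y+C_1$. Both ranks are $O(k)$, so Chebyshev's inequality shows that $a$ is better than $b$ with probability greater than $1/2$. This proves the inequality. Applying it to both tails gives $\Pr[|Y_{j'}|>s+C_1]\le\Pr[|Y_j|\ge s]+2\eta$ for $s>0$, and integrating over $s$ gives (4).

Next suppose $p/3\le p+wy\le3/4$. For a small constant $c_0$, let $a^-$ and $a^+$ be the first ranks in pool $j$ with positions at least $y-c_0$ and $y+c_0$. Let $b$ be the first rank in another pool with position at least $y$. Both beta parameters of each of these order statistics tend to infinity. Their true positions are therefore asymptotically normal, with variances at least $c$ and means within $o(1)$ of their positions.

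Different pools are independent. So if $c_0$ is small, $a^+$ is better than $b$ with probability greater than $0.3$, and $b$ is better than $a^-$ with probability greater than $0.3$. Hence $\pi_{a^-}\le\pi_{a^+}+2\eta$, that is,
$$\Pr[y-c_0\le Y_j<y+c_0]\le2\eta .$$
Covering $I$ by $O(|I|)$ such intervals completes the proof. □
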